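\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{tcolorbox}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}

\title{Discrete Choice Bandits with Few Nests:\\ An Iterated-Logarithm Law for the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{mm23} derived adversarial bandit algorithms from generalized extreme value (GEV) models. Their regret bound for generalized nested logit models is at best of order $\sqrt{nT\ln n}$ for $n$ arms and $T$ rounds. We determine what their algorithm can achieve with a given number of nests in the class of network GEV models, which contains the generalized nested logit and retains its closed-form probabilities. First, with $d$ nests the best attainable regret is asymptotic to $\sqrt{2nT\ln^{(d)}n}$, where $\ln^{(d)}$ is the $d$-fold logarithm. Our upper and lower bounds agree in the leading constant, the lower bound being for adaptive environments. Second, an explicit model with $\ln^*n$ nests has regret at most $\sqrt{12nT}$ for all $n$ and $T$, and $\ln^*n-O(1)$ nests are necessary for the minimax order. Third, a model with $O(\ln(nT))$ nests attains both the minimax order and logarithmic regret on stochastic bandits.
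\end{abstract}

\section{Introduction}
In this paper we ask how much nesting a discrete choice model needs in order to be a good bandit algorithm. Our starting point is the work of \citet{mm23}, who use the surplus function $E$ of a GEV model as the potential in the gradient based prediction algorithm of \citet{alt15,alt16}. For a generalized nested logit (GNL) model with nest parameters $\mu_\ell$ and stepsize $\eta$, their main theorem bounds the expected regret by
\begin{equation}\label{eq:old}
\eta\, E(\zero)+\frac{nT}{\eta\,\min_\ell\mu_\ell}.
\end{equation}
The expanded version \citep{mm25} also relies on differential consistency, the condition behind \eqref{eq:old}. This condition charges every arm for the smallest nest parameter. As a result, \eqref{eq:old} cannot improve on the order $\sqrt{nT\ln n}$ of Exp3 \citep{auer}, see Remark \ref{rem:old}.

The minimax order $\sqrt{nT}$ has been reached by other means. Regularization by the Tsallis entropy \citep{ab09,zs21} solves an equation in each round, and so does the choice model with ambiguous noise of \citet{lkt24}. Independent perturbations of Fr\'echet type \citep{honda23,lee24} estimate their sampling probabilities by resampling, at an average cost of $O(n\ln n)$ per round \citep{chen25}. \citet{zm24} obtain explicit updates of all $n$ probabilities by linearizing the Tsallis update. Nested choice rules with several levels appear in \citet{martin22} and \citet{eldowa26}, where the nests describe known similarities between the arms. We assume no such similarities. In the models we construct, every nest contains every arm.
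\\[1em]
In the first part of the paper we study the network GEV models of \citet{db06}. We show that the curvature of the surplus function in the direction of an arm is controlled by the nest through which this arm is likely to be chosen. For chains of nests we prove an inequality which limits how many arms can be chosen mainly through the inner nests.
\\[1em]
The second part contains the main result, Theorem \ref{thm:main}. With a chain of $d$ nests, the unmodified algorithm of \citet{mm23} has regret at most
\[
\sqrt{2nT\,(L+\ln L+5)},\qquad L=\ln^{(d)}n .
\]
For $d=\ln^*n$ this is $\sqrt{12nT}$, and a round costs $O(\ln n\cdot\ln^*n)$ operations. Conversely, every network of depth $d$ with at most $n/\ln^2n$ nests has worst-case regret at least
\[
\Big(1-\frac1{\ln n}-o(1)\Big)\sqrt{2nT\,(L-\ln L-4)_+}\qquad(T\to\infty),
\]
whatever its parameters and its constant stepsize are. This is a bound on the regret itself, so no better analysis can avoid it.
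\\[1em]
The third part treats stochastic bandits, which \citet{mm23} examine numerically. \citet{lkt24} point out that the GEV algorithm lacks a guarantee for both kinds of environment. We prove one for a chain with $O(\ln(nT))$ nests.
\\[1em]
{\bfseries Notation} Throughout, $n\ge2$. The components of $u\in\R^n$ are $u^{(i)}$, the coordinate vectors are $e_i$, and $\one$ is the vector of ones. For a nonempty set $J$ of alternatives, $u_J$ arises from $u$ by setting the components outside $J$ to $-\infty$. Functions are evaluated at such points by taking limits. Partial derivatives are written $\partial_i$ and $\partial_{ii}$, and $D_f(y,x)=f(y)-f(x)-\la\nabla f(x),y-x\ra$ is the Bregman divergence. For $m\ge1$ we put
\[
\ln^{(0)}m=m,\qquad \ln^{(k+1)}m=\max\{1,\ln(\ln^{(k)}m)\},\qquad \ln^*m=\min\{k:\ln^{(k)}m=1\}.
\]
Finally, $A\lesssim B$ means that $A$ is at most an absolute constant times $B$.

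\section{Discrete Choice on Networks}
This section recalls the network GEV models and establishes the properties of their surplus functions that enter the regret analysis.

\subsection{Network GEV Models}
\begin{dfn}[Network model]
A network model is a finite acyclic directed graph with a single source, the root, whose sinks are the alternatives $1,\dots,n$. All other nodes, including the root, are called nests. Each edge $(v,w)$ has a weight $\alpha_{vw}>0$. Each nest $v$ has a parameter $\mu_v>0$, and $\mu_w\le\mu_v$ for every edge $(v,w)$ between nests. With $q_v=1/\mu_v$ we define
\[
E_i(u)=u^{(i)}\ \text{ for alternatives},\qquad
E_v(u)=\mu_v\ln\sum_{w}\alpha_{vw}\,e^{q_vE_w(u)}\ \text{ for nests}.
\]
The surplus function $E$ and the parameter $\mu$ are those of the root. The depth is the largest number of nests on a path.
\end{dfn}
\citet{db06} prove that $G(x)=\exp(E(\ln x)/\mu)$ generates a GEV model in the sense of \citet{mcf78}. Hence there is a random vector $\epsilon$ with Gumbel marginals such that, up to an additive constant,
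\begin{equation}\label{eq:rum}
E(u)=\E\max_i\big(u^{(i)}+\epsilon^{(i)}\big),
\end{equation}
and $p_i(u):=\partial_iE(u)$ is the probability that $i$ attains the maximum.

\begin{exm}[Generalized nested logit]
Depth one gives the multinomial logit. The GNL model of \citet{wen01}, with generating function
\[
G(x)=\sum_\ell\Big(\sum_i(\sigma_{i\ell}x^{(i)})^{1/\mu_\ell}\Big)^{\mu_\ell/\mu},\qquad \sum_\ell\sigma_{i\ell}=1,
\]
has depth two. Its weights are $1$ on edges leaving the root and $\sigma_{i\ell}^{1/\mu_\ell}$ on the edge $(\ell,i)$.
\end{exm}

\begin{exm}[Chain]
A chain has $d$ nests with inverse parameters $q_1\le\dots\le q_d$. The $k$-th nest leads to every alternative with weight $a_k$ and, if $k<d$, to the next nest with weight one. Its function $F_k$ is given by
\[
e^{q_kF_k(u)}=a_k\sum_{i=1}^ne^{q_ku^{(i)}}+e^{q_kF_{k+1}(u)},\qquad F_{d+1}=-\infty,
\]
and $E=F_1$. We always take $a_d=1$, so that $F_1\ge\dots\ge F_d\ge\max_iu^{(i)}$.
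\end{exm}

A choice can be generated by a random walk which starts at the root and moves from $v$ to $w$ with probability
\[
\P(w\,|\,v)=\alpha_{vw}\,e^{q_v(E_w(u)-E_v(u))}.
\]
Induction from the sinks shows that each $E_v$ is smooth, convex and nondecreasing, and that $E_v(u+c\one)=E_v(u)+c$. It also shows that $\partial_iE_v$ is the probability of reaching $i$ from $v$. In particular, $p_i>0$ for all $i$.

\subsection{Algorithmic Aspects of Network Models}
Let $I$ be the alternative at which the walk ends, and let $Q$ be the value $q_v$ of the last nest it visits. Our analysis rests on the quantities
\[
h_i(u)=\E[\,Q\,|\,I=i\,],\qquad \Gamma_i(u)=E(u)-E(u_{\{i\}})=E(u)-u^{(i)}-\kappa_i,
\]
where $\kappa_i=E(\zero_{\{i\}})\in\R$. Note that $\Gamma_i>0$. We write $\Psi=\frac1n\sum_i\Gamma_i$.

\begin{lem}\label{lem:basic}
In every network model the following holds for all $u$ and $i$, with maxima taken over the nests.
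\begin{itemize}
\item[(a)] The product $p_ih_i$ is nondecreasing in $u^{(i)}$.
\item[(b)] $(1-\max_v\partial_iE_v)\,p_ih_i\le\partial_{ii}E\le p_ih_i$.
\item[(c)] $\partial_{ii}E\le(\max_vq_v)\,p_i(1-p_i)$.
\item[(d)] $p_i\le e^{-\Gamma_i/\mu}$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\gamma=(v_1,\dots,v_k,i)$ be a path from the root, let $\alpha_\gamma$ be the product of its weights, and put $q_{v_0}=0$. Summation by parts shows that its probability is
\begin{equation}\label{eq:path}
\pi_\gamma(u)=\alpha_\gamma\exp\Big(-\sum_{j=1}^k(q_{v_j}-q_{v_{j-1}})\big(E_{v_j}(u)-u^{(i)}\big)\Big).
\end{equation}
Therefore
\[
\partial_i\pi_\gamma=\pi_\gamma\sum_{j=1}^k(q_{v_j}-q_{v_{j-1}})(1-\partial_iE_{v_j}).
\]
The differences $q_{v_j}-q_{v_{j-1}}$ are nonnegative and add up to $Q(\gamma)=q_{v_k}$. Since $p_i=\sum_\gamma\pi_\gamma$ and $p_ih_i=\sum_\gamma Q(\gamma)\pi_\gamma$, with sums over the paths ending in $i$, we obtain (a) and (b).

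For (c), let $w$ be drawn from $\P(\cdot\,|\,v)$ and put $X=\partial_iE_w$. Differentiation gives $\partial_iE_v=\E X$ and $\partial_{ii}E_v=\E\,\partial_{ii}E_w+q_v\operatorname{Var}X$. The claim follows by induction from $\E[X(1-X)]+\operatorname{Var}X=\E X\,(1-\E X)$.

For (d), let $u'\le u$ agree with $u$ in the $i$-th component. By \eqref{eq:path}, we have $\pi_\gamma(u)\le\pi_\gamma(u')e^{-(E(u)-E(u'))/\mu}$. Sum over $\gamma$, use $p_i(u')\le1$, and let $u'\to u_{\{i\}}$.
\end{proof}

In a chain, let $K$ be the index of the last nest visited, so that $Q=q_K$. For $k<d$ put
\[
\rho_{k,i}(u)=\P(K>k\,|\,K\ge k,\ I=i).
\]
The next lemma says that the average of these probabilities over a set $J$ is largest when the alternatives in $J$ are tied and all others are absent.

\begin{lem}\label{lem:tied}
Consider a chain, an index $k<d$ and a nonempty set $J$. For all $u\in\R^n$,
\[
\frac1{|J|}\sum_{i\in J}\rho_{k,i}(u)\le\frac{A}{A+a_k|J|},\qquad A=e^{q_kF_{k+1}(\zero_J)}.
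\]
Moreover, $\rho_{k,i}(u)\ge\rho_{k,j}(u)$ whenever $u^{(i)}\ge u^{(j)}$.
\end{lem}
\begin{proof}
For $l>k$ regard $\varphi_l=e^{q_kF_l}$ as a function of the variables $y^{(i)}=e^{q_ku^{(i)}}$. Then
\[
\varphi_l=\Big(a_l\sum_i(y^{(i)})^r+\varphi_{l+1}^r\Big)^{1/r},\qquad r=q_l/q_k\ge1,\qquad\varphi_{d+1}=0.
\]
By induction, $\varphi=\varphi_{k+1}$ is convex and homogeneous of degree one on $\R^n_+$. Hence $\la\nabla\varphi(y),y'\ra\le\varphi(y')$ for all $y'\ge\zero$. The transition probabilities of the walk give the odds
\[
o_i:=\frac{\rho_{k,i}}{1-\rho_{k,i}}=\frac{e^{q_kF_{k+1}}\,\partial_iF_{k+1}}{a_k\,e^{q_ku^{(i)}}}=\frac1{a_k}\,\frac{\partial\varphi}{\partial y^{(i)}}.
\]
Taking for $y'$ the indicator vector of $J$, we get $\sum_{i\in J}o_i\le A/a_k$. Jensen's inequality for the increasing concave function $o/(1+o)$ proves the first claim.

By \eqref{eq:path}, $\P(K=l,I=i)=c_l\,e^{q_lu^{(i)}}$ with factors $c_l=c_l(u)>0$ that are the same for all $i$. Thus $o_i=\sum_{l>k}(c_l/c_k)e^{(q_l-q_k)u^{(i)}}$, which proves the second claim.
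\end{proof}

\section{Network GEV Multiarmed Bandit Algorithms}
We turn to the adversarial setting. In round $t$ the environment selects rewards $u_t\in[-1,0]^n$. It may use the past, but not the arm $i_t$ that the learner draws in this round. The expected regret is
\[
R_T=\max_i\ \E\sum_{t=1}^T\big(u_t^{(i)}-u_t^{(i_t)}\big).
\]
With a constant stepsize $\eta_t=\eta$, which we assume in this section, the following is Algorithm 2 of \citet{mm23}.

\begin{tcolorbox}
\begin{algo}[Network GEV bandit]\label{algo}{\ \\}
{\bfseries Input}: Surplus function $E$ of a network model, stepsizes $\eta_t>0$\\
{\bfseries Initialize}: $\hat U_0=\zero$\\
{\bfseries For $t=1,\dots,T$ do}:
\begin{itemize}
\item Put $z_t=\hat U_{t-1}/\eta_t$ and draw $i_t$ from $x_t=\nabla E(z_t)$
\item Receive $u_t^{(i_t)}$ and form $\hat u_t=\big(u_t^{(i_t)}/x_t^{(i_t)}\big)\,e_{i_t}$
\item Put $\hat U_t=\hat U_{t-1}+\hat u_t$.
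\end{itemize}
\end{algo}
\end{tcolorbox}

\subsection{Upper Bounds}
A tilde denotes the perspective, as in $\tilde E(U)=\eta E(U/\eta)$, and likewise for $\tilde\Gamma_i$ and $\tilde\Psi$. Let $B_t=D_{\tilde E}(\hat U_t,\hat U_{t-1})\ge0$, and let $\E_t$ denote expectation given the past and $u_t$. We use the regret decomposition of \citet{alt15} in the form of an identity.

\begin{lem}\label{lem:identity}
For every arm $i$ and every initial state $\hat U_0$,
\begin{equation}\label{eq:identity}
\E\sum_{t=1}^T\big(u_t^{(i)}-u_t^{(i_t)}\big)=\tilde\Gamma_i(\hat U_0)-\E\,\tilde\Gamma_i(\hat U_T)+\sum_{t=1}^T\E B_t .
\end{equation}
Moreover, $\E_tB_t=\sum_jb_{t,j}$, where, with $\lambda_j=|u_t^{(j)}|/(\eta x_t^{(j)})$,
\begin{equation}\label{eq:b}
b_{t,j}=\eta\,x_t^{(j)}\int_0^{\lambda_j}(\lambda_j-r)\,\partial_{jj}E(z_t-re_j)\,dr\le\frac{h_j(z_t)}{2\eta}.
\end{equation}
\end{lem}
\begin{proof}
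We have $\tilde E(\hat U_t)-\tilde E(\hat U_{t-1})=u_t^{(i_t)}+B_t$ and $\E_t\hat u_t=u_t$. Summation gives \eqref{eq:identity}. All terms are integrable because $\E_t\|\hat u_t\|_1\le n$. The expression for $\E_tB_t$ is Taylor's formula. Finally, Lemma \ref{lem:basic}(a),(b) gives $\partial_{jj}E(z_t-re_j)\le x_t^{(j)}h_j(z_t)$ for $r\ge0$.
\end{proof}

\begin{thm}\label{thm:general}
For every network model, Algorithm \ref{algo} satisfies
\[
R_T\le\eta\max_i\Gamma_i(\zero)+\frac T{2\eta}\,\sup_u\sum_{i=1}^nh_i(u).
\]
\end{thm}
\begin{proof}
Insert \eqref{eq:b} into \eqref{eq:identity} and use $\tilde\Gamma_i\ge0$.
\end{proof}

\begin{rem}[Comparison for GNL models]\label{rem:old}
Consider a GNL model with the usual normalization $\mu=1$, and let $\mu_{\min}=\min_\ell\mu_\ell$. Then $\kappa_i=0$ and $h_i\le1/\mu_{\min}$, so Theorem \ref{thm:general} implies \eqref{eq:old}. By the triangle inequality,
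\[
G(\one)\ge\sum_\ell\|\sigma_{\cdot\ell}\|_{1/\mu_{\min}}\ge\|\one\|_{1/\mu_{\min}}=n^{\mu_{\min}}.
\]
Hence \eqref{eq:old} is always at least $2\sqrt{nT\ln n}$.
\end{rem}

A large $q_d$ makes $F_d(\zero)=(\ln n)/q_d$ small, but it threatens to make the $h_i$ large. By Lemma \ref{lem:tied}, the preceding nest can prevent this at a cost of roughly $(\ln q_d)/q_{d-1}$ in $E(\zero)$. Each further nest therefore takes one more logarithm.

\begin{thm}\label{thm:chain}
Let $d\ge1$ and $L=\ln^{(d)}n$. Put $L_1=L$, $L_{k+1}=e^{L_k}$, and
\[
q_1=1,\qquad q_k=3^{k-1}L_k\quad(k\ge2),\qquad\theta_k=\frac1{3L\,q_kq_{k+1}}.
\]
Consider the chain with inverse parameters $q_1,\dots,q_d$, with $a_d=1$, and with
\[
a_k=\frac{1-\theta_k}{n\,\theta_k}\,e^{q_kF_{k+1}(\zero)},\qquad k=d-1,\dots,1 .
\]
Let $D=L+\ln L+\frac72$ and $S=1+\frac1{3L}$. For every $T$, Algorithm \ref{algo} with $\eta=\sqrt{nTS/(2D)}$ satisfies
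\[
R_T\le\sqrt{2nT\,(L+\ln L+5)}.
\]
\end{thm}
\begin{proof}
By the choice of $a_k$, Lemma \ref{lem:tied} with $J=\{1,\dots,n\}$ gives $\frac1n\sum_i\rho_{k,i}\le\theta_k$. Since $\P(K>k\,|\,I=i)\le\rho_{k,i}$, we have for all $u$
\[
\frac1n\sum_ih_i(u)\le q_1+\sum_{k<d}(q_{k+1}-q_k)\theta_k=1+\frac1{3L}\sum_{k<d}\Big(\frac1{q_k}-\frac1{q_{k+1}}\Big)\le S .
\]
Put $\delta_k=\ln(1/\theta_k)/q_k$ for all $k\ge1$. Then $\delta_1=L+\ln(9L)$, and for $k\ge2$
\[
\delta_k=3^{1-k}(1+r_k),\qquad r_k=\frac{2k\ln3+\ln L+L_{k-1}}{e^{L_{k-1}}}.
\]
For $k<d$ we have $F_k(\zero)-F_{k+1}(\zero)=\delta_k$. From $\ln n\le L_d$ we get $F_d(\zero)\le L_d/q_d\le\delta_d$. As $\kappa_i\ge0$, it follows that $\Gamma_i(\zero)\le\sum_{k\ge1}\delta_k$.

Each $r_k$ is nonincreasing in $L\ge1$. Indeed, the derivative $L_{k-1}'$ of $L_{k-1}$ with respect to $L$ is at least one. The numerator of $r_k$ exceeds $2$ and has derivative at most $2L'_{k-1}$, while the denominator has logarithmic derivative $L'_{k-1}$. At $L=1$ we find
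\[
r_2=\frac{4\ln3+1}{e}<2,\qquad r_3=\frac{6\ln3+e}{e^e}<\frac23,\qquad r_k\le\frac{2L_{k-1}}{e^{L_{k-1}}}<0.01\quad(k\ge4).
\]
Consequently,
\[
\Gamma_i(\zero)\le L+\ln L+\ln9+1+\frac5{27}+\frac{1.01}{18}\le D .
\]
Theorem \ref{thm:general} yields $R_T\le\sqrt{2nT\,DS}$. It remains to note that
\[
DS=D+\frac13+\frac{\ln L+7/2}{3L}\le D+\frac32=L+\ln L+5. \qedhere
\]
\end{proof}

\begin{rem}[Implementation]
Only one component of $\hat U_t$ changes in a round. As is done for Exp3 \citep[Section 3]{si25}, store for each $k$ the partial sums of the numbers $\exp(q_k\hat U_t^{(i)}/\eta)$ in a binary tree. The $d$ totals determine $F_d,\dots,F_1$, the law of $K$ and any single probability $x_t^{(i)}$. Sampling and updating then take $O(d\ln n)$ operations, if real arithmetic, $\exp$ and $\ln$ have unit cost.
\end{rem}

\subsection{Lower Bounds}
We now show that other networks with few nests do essentially no better than chains. We measure a model by its regret coefficient
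\[
c(E)=\liminf_{T\to\infty}\ \inf_{\eta>0}\ \sup\frac{R_T}{\sqrt{nT}},
\]
where the supremum is over all environments. The first step reduces the problem to the states with uniform choice probabilities. Since $\nabla\Psi=\nabla E-\one/n$, these are the minimizers of the convex function $\Psi$.

\begin{prop}\label{prop:dynamic}
In every network model the function $\Psi$ has a minimizer. If $\tau_*$ denotes the infimum of $\sum_i\partial_{ii}E$ over all minimizers, then
\[
c(E)^2\ge2\,\tau_*\Psi(\zero).
\]
\end{prop}
\begin{proof}
\emph{Step 1: compactness.} The functions $\Psi$, $\nabla E$ and $\nabla^2E$ are invariant under shifts along $\one$. On the hyperplane $\la z,\one\ra=0$ we have
\[
\Psi(z)\ge\max_iz^{(i)}-\text{const}\ge\|z\|_\infty/n-\text{const},
\]
so a minimizer exists. Let $Z_\delta$ be the set of $z$ in this hyperplane with $\|\nabla E(z)-\one/n\|_1\le\delta$. Convexity gives $\Psi(z)\le\Psi(\zero)+\delta\|z\|_\infty$ on $Z_\delta$. Hence these sets are compact for $\delta<1/n$, and they decrease to $Z_0$ as $\delta\downarrow0$.

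We may assume $\tau_*>0$ and $c(E)<\infty$. Take horizons $T\to\infty$ and stepsizes $\eta=\eta(T)$ whose worst-case regret $R$ satisfies $R/\sqrt{nT}\to c(E)$. In the remaining steps, constants may depend on the model.

\emph{Step 2: turning $\tilde\Gamma_i$ into regret.} Start from a state $U$ with $g=\tilde\Gamma_i(U)$. For $T_1$ rounds let arm $i$ pay $0$ and all other arms $-1$. Let $r=\E\sum_t(1-x_t^{(i)})$ be the regret against $i$ in these rounds. Along every trajectory $\tilde\Gamma_i$ is nonincreasing. Call its final value $g'$. By \eqref{eq:identity}, $r\ge g-\E g'$. By Lemma \ref{lem:basic}(d) and $1-e^{-y}\ge y/(1+y)$, every round has $1-x_t^{(i)}\ge g'/(g+\eta\mu)$. Thus $r\ge T_1\E g'/(g+\eta\mu)$. The two estimates give
\begin{equation}\label{eq:catch}
g\le r\Big(1+\frac{g+\eta\mu}{T_1}\Big).
\end{equation}
Apply this with $U=\zero$ and $T_1=T$. Since $g=\eta\Gamma_i(\zero)$ and $r\le R=O(\sqrt T)$, we get $\eta=O(\sqrt T)$.

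\emph{Step 3: the environments.} Let $T_1=\lceil T^{7/8}\rceil$ and $T_0=T-T_1$. Call a round $t\le T_0$ active if $\tilde\Psi(\hat U_{t-1})\le T^{3/4}$. In active rounds the rewards are
\[
u_t^{(j)}=-\min\{1,\,n\,x_t^{(j)}\},\qquad j=1,\dots,n,
\]
and in the other rounds $t\le T_0$ they are zero. This is admissible because $x_t$ is determined by the past. In the last $T_1$ rounds, the $i$-th environment acts as in Step 2.

The value $\tilde\Psi(\hat U_t)$ starts at $O(\sqrt T)$. It rises by at most one in an active round, since one component of $\hat U$ falls by at most $n$. After an inactive round it stays constant until $T_0$. For large $T$ this gives $\tilde\Gamma_i(\hat U_{T_0})\le n(T^{3/4}+1)=o(T_1)$. We average the regret against arm $i$ in the $i$-th environment over $i$. By \eqref{eq:catch},
\begin{equation}\label{eq:average}
R\ge A+(1-o(1))\,\E\tilde\Psi(\hat U_{T_0}),\qquad A=\E\sum_{t\le T_0}\la\one/n-x_t,u_t\ra .
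\end{equation}
In an active round,
\[
\la\one/n-x_t,u_t\ra=n\sum_j\big(1/n-x_t^{(j)}\big)_+^2\ge\tfrac14\|x_t-\one/n\|_1^2 .
\]
So both terms in \eqref{eq:average} are nonnegative, and both are $O(\sqrt T)$. By Markov's inequality, an inactive round occurs with probability $O(T^{-1/4})$. Fix $\delta>0$ and call a round good if it is active and $\|x_t-\one/n\|_1\le\delta$. The expected number of active rounds that are not good is at most $4A/\delta^2$. Hence the expected number of good rounds is $T-o(T)$. Averaging \eqref{eq:identity} over $i$ and inserting it into \eqref{eq:average}, we also obtain
\begin{equation}\label{eq:lowersum}
R\ge(1-o(1))\Big(\eta\Psi(\zero)+\sum_{t\le T_0}\E B_t\Big).
\end{equation}

\emph{Step 4: the divergence in good rounds.} With $\omega_j=\min\{1/x_t^{(j)},n\}$, an active round has
\[
\E_tB_t=\sum_jx_t^{(j)}\,\eta\,D_E\big(z_t-\omega_je_j/\eta,\ z_t\big).
\]
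For fixed $z_t$ the right side is nonincreasing in $\eta$, by convexity. We replace $\eta$ by $\eta'=\max\{\eta,T^{1/4}\}$ and use Taylor's theorem:
\[
\E_tB_t\ge\frac1{2\eta'}\sum_jx_t^{(j)}\omega_j^2\,\partial_{jj}E(\zeta_j),\qquad\|\zeta_j-z_t\|_\infty\le nT^{-1/4}.
\]
In a good round, a shift of $z_t$ lies in $Z_\delta$, and $x_t^{(j)}\omega_j^2$ is close to $n$ if $\delta$ is small. Let $0<\xi<1$. By Step 1 and the continuity of $\nabla^2E$, there is a $\delta>0$ such that $\E_tB_t\ge(1-\xi)n\tau_*/(2\eta')$ in all good rounds once $T$ is large. Now \eqref{eq:lowersum} becomes
\[
R\ge(1-\xi-o(1))\Big(\eta\Psi(\zero)+\frac{nT\tau_*}{2\eta'}\Big).
\]
Since $R=O(\sqrt T)$, we have $\eta'=\eta$ for large $T$. The bracket is then at least $\sqrt{2nT\tau_*\Psi(\zero)}$. Letting $\xi\to0$ completes the proof.
\end{proof}

The second step shows that the two factors $\tau_*$ and $\Psi(\zero)$ cannot both be small in a shallow network.

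\begin{prop}\label{prop:static}
Let $3\le m\le n$, $\beta=1/\ln m$ and $L=\ln^{(d)}m$. Every network model of depth at most $d$ with at most $\beta^2n$ nests satisfies
\[
\tau_*\Psi(\zero)\ge(1-\beta)^2(L-\ln L-4).
\]
\end{prop}
\begin{proof}
Fix a minimizer $u$ of $\Psi$ and put $s=(1-\beta)^{-2}\sum_j\partial_{jj}E(u)$. We have to show $s\Psi(\zero)\ge L-\ln L-4$. All probabilities refer to the walk at $u$, so $I$ is uniform.

\emph{Step 1: large values of $Q$ are rare.} Call $j$ heavy if $\partial_jE_v(u)>\beta$ for some nest $v$. Each nest accounts for at most $1/\beta$ heavy alternatives, so $\P(I\text{ heavy})\le\beta$. Lemma \ref{lem:basic}(b) gives $\E[Q;\,I\text{ not heavy}]\le(1-\beta)s$. As $Q\ge1/\mu$, it follows that
\begin{equation}\label{eq:tail}
1/\mu\le s,\qquad\P(Q>s\xi)\le\beta+1/\xi\quad\text{for all }\xi>0 .
\end{equation}

\emph{Step 2: one move of the walk.} Choose $i$ with $\Gamma_i(u)\le\Psi(u)\le\Psi(\zero)$. For every node $v$ put
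\[
Y(v)=s\big(E_v(u)-E_v(u_{\{i\}})\big)\in[0,\infty].
\]
At the root, $Y$ equals $y:=s\Gamma_i(u)\le s\Psi(\zero)$. At alternatives other than $i$ it is infinite. For a nest $v$, the definition of $E_v$ gives
\[
\sum_w\P(w\,|\,v)\,e^{-q_vY(w)/s}=e^{-q_vY(v)/s}.
\]
Suppose $q_v\le s\xi$ and $Y(v)<\infty$. By Jensen's inequality, $\sum_w\P(w\,|\,v)e^{-\xi Y(w)}\ge e^{-\xi Y(v)}$. The nodes with $Y(w)>Y(v)+(\ln2)/\xi$ contribute at most $\frac12e^{-\xi Y(v)}$ to this sum. Since $Y\ge0$, we conclude
\begin{equation}\label{eq:move}
\P\Big(Y(w)\le Y(v)+\frac{\ln2}\xi\ \Big|\ v\Big)\ge\frac12e^{-\xi Y(v)} .
\end{equation}
We let the walk rest once it has reached an alternative. Then \eqref{eq:move} also holds at $v=i$.

\emph{Step 3: iteration.} Define
\[
\xi_1=1,\qquad\xi_2=8e^y,\qquad\xi_{k+1}=4\xi_ke^{(y+1)\xi_k}\quad(k\ge2),\qquad y_k=y+\sum_{j<k}\frac{\ln2}{\xi_j}.
\]
Note that $y_k\le y+\frac76\ln2<y+1$. Assume for a contradiction that
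\begin{equation}\label{eq:contra}
y+\ln(8y+16)<L .
\end{equation}
Then $L>1$, so the tower $L_1=L$, $L_{k+1}=e^{L_k}$ has $L_d=\ln m$ and $L_{d+1}=m$. By \eqref{eq:contra}, $(y+2)\xi_2<L_2$. For $k\ge2$ we have $4(y+2)\le\xi_k$, and therefore
\[
(y+2)\xi_{k+1}\le\xi_k^2e^{(y+1)\xi_k}\le e^{(y+2)\xi_k}.
\]
By induction, $(y+2)\xi_k<L_k$ for all $k\ge2$. In particular, $\beta\le1/\xi_k$ for $2\le k\le d$, and $\xi_{d+1}<m$.

Let $V_1,V_2,\dots$ be the nodes of the walk, with $V_1$ the root. We claim that
\begin{equation}\label{eq:claim}
\P\big(Y(V_k)\le y_k\big)\ge4/\xi_k,\qquad k=2,\dots,d+1 .
\end{equation}
For $k=2$ this is \eqref{eq:move} at the root with $\xi=1$, which applies by \eqref{eq:tail}. Suppose it holds for some $k\le d$. The values $q_v$ do not decrease along the walk. So, by \eqref{eq:tail}, $V_k$ is a nest with $q_{V_k}>s\xi_k$ with probability at most $2/\xi_k$. We discard this event and apply \eqref{eq:move} with $\xi=\xi_k$:
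\[
\P\big(Y(V_{k+1})\le y_{k+1}\big)\ge\frac2{\xi_k}\cdot\frac12e^{-(y+1)\xi_k}=\frac4{\xi_{k+1}}.
\]
This proves \eqref{eq:claim}. The node $V_{d+1}$ is an alternative, so $1/n=\P(I=i)\ge4/\xi_{d+1}>4/m$. This is impossible, and \eqref{eq:contra} is false. Hence either $y>L$, or $y\ge L-\ln(24L)\ge L-\ln L-4$.
\end{proof}

The upper and lower bounds combine to our main result.

\begin{thm}\label{thm:main}
Let $n\ge3$, $d\ge1$ and $L=\ln^{(d)}n$. There is a chain with $d$ nests for which the tuned Algorithm \ref{algo} has $R_T\le\sqrt{2nT(L+\ln L+5)}$ for all $T$. Every network model of depth at most $d$ with at most $n/\ln^2n$ nests has
\[
c(E)^2\ge2\Big(1-\frac1{\ln n}\Big)^2(L-\ln L-4).
\]
Furthermore:
\begin{itemize}
\item[(a)] For fixed $d$ and $n\to\infty$, the infimum of $c(E)$ over the models with at most $d$ nests is $(1+o(1))\sqrt{2\ln^{(d)}n}$.
\item[(b)] A chain with $\ln^*n$ nests has $R_T\le\sqrt{12nT}$. For every fixed $C\ge\sqrt{12}$, the least number of nests in a model with $c(E)\le C$ is $\ln^*n-O(1)$.
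\item[(c)] Models of bounded depth, such as GNL models, need $\Omega(n)$ nests to keep $c(E)$ bounded.
\end{itemize}
\end{thm}
\begin{proof}
The upper bound is Theorem \ref{thm:chain}. The lower bound follows from Propositions \ref{prop:dynamic} and \ref{prop:static} with $m=n$. Since the depth is at most the number of nests, we obtain (a).

For (b), the choice $d=\ln^*n$ gives $L=1$. Conversely, let a model with $N\le\ln^*n$ nests have $c(E)\le C$. For large $n$ the lower bound applies with $d=N$ and gives $L-\ln L-4\le C^2$. Then $\ln^{(N)}n\le2C^2+8$, and so $\ln^*n\le N+\ln^*(2C^2+8)$.

For (c), let $d$ and $C$ be given. Choose $m=m(d,C)$ so large that twice the bound of Proposition \ref{prop:static} exceeds $C^2$. For $n\ge m$, a model of depth at most $d$ with $c(E)\le C$ then has more than $n/\ln^2m$ nests.
\end{proof}

\begin{rem}[Scope]
The lower bound concerns a fixed model, a constant stepsize, long horizons and environments that react to the past. We do not claim it for oblivious environments. The optimality in Theorem \ref{thm:main} is within the class of network models. Outside this class, the Tsallis entropy gives smaller constants than $\sqrt{12}$: it gives $\sqrt8$ with the present estimator \citep{abl11}, and asymptotically $\sqrt2$ with a modified one \citep{zl19}.
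\end{rem}

\section{Guarantees for the Stochastic Multiarmed Bandits}
In this section we show that a chain can also adapt to stochastic rewards. We use the \emph{dyadic chain}
\[
d=1+\big\lceil\log_2(n\sqrt T)\big\rceil,\qquad q_k=2^{k-d},\qquad a_k=q_k^2,
\]
which has $q_1\le1/(n\sqrt T)$ and $q_d=1$. Our aim is to apply the self-bounding argument of \citet{zs21}. We borrow two further ideas from the analysis of independent perturbations by \citet{honda23} and \citet{lee24}. The first is to bound the contribution of an arm either by its rank or by its distance from the leader. The second is to express the cost of a changing stepsize through the random errors.

We start with three estimates. Comparison with an integral gives
\begin{equation}\label{eq:dyadic}
\sum_kq_k^re^{-q_ky}\lesssim y^{-r},\qquad y>0,\quad r=1,2,3 .
\end{equation}
With $M=\max_iu^{(i)}$ we have $M\le F_k\le E$, so \eqref{eq:path} yields
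\begin{equation}\label{eq:sandwich}
q_k^2e^{-q_k(E(u)-u^{(i)})}\le\P(K=k,I=i)\le q_k^2e^{-q_k(M-u^{(i)})}.
\end{equation}
Finally, for every $\lambda\in\R$,
\begin{equation}\label{eq:upperF}
F_k(u)\le\lambda+\sum_{l\ge k}\sum_iq_le^{-q_l(\lambda-u^{(i)})}.
\end{equation}
To see this, put $M_l=\max\{F_l,\lambda\}$. The recursion of the chain gives $M_l-M_{l+1}\le q_l^{-1}\ln\big(1+q_l^2\sum_ie^{-q_l(\lambda-u^{(i)})}\big)$. Now use $\ln(1+x)\le x$ and sum over $l\ge k$.

\begin{lem}\label{lem:stab}
The dyadic chain satisfies $\sum_ih_i\lesssim\sum_i\sqrt{p_i}+nq_1$ at every $u$. If $\sum_i\sqrt{p_i}\le2$, then $h_i\lesssim\sqrt{p_i}+q_1$ for each $i$.
\end{lem}
\begin{proof}
Put $g_i=E(u)-u^{(i)}$ and $g=\min_ig_i=E(u)-M$. We have $g\ge F_{d-1}(u)-M\ge2\ln\frac54>0.4$. Apply \eqref{eq:upperF} and \eqref{eq:dyadic}, first at $\zero$ with $\lambda=\sqrt n$ and then at $u$ with $\lambda=E(u)-g/2$. This gives
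\begin{equation}\label{eq:g}
g\le E(\zero)\lesssim\sqrt n\le1/q_1,\qquad g\lesssim\sum_i1/g_i .
\end{equation}
If $g_i\le1/q_1$, the largest $k$ with $q_kg_i\le1$ has $q_kg_i\ge0.4$. Then \eqref{eq:sandwich} gives $p_i\gtrsim g_i^{-2}$. Hence, in all cases,
\begin{equation}\label{eq:inverse}
1/g_i\lesssim\sqrt{p_i}+q_1 .
\end{equation}

\emph{Arms with $g_i\ge2g$.} Here $y:=M-u^{(i)}\ge g_i/2$, and $p_ih_i\le\sum_kq_k^3e^{-q_ky}$ by \eqref{eq:sandwich}. If $g_i\le1/q_1$, this sum is $\lesssim g_i^{-3}$, so $h_i\lesssim1/g_i$. Otherwise $q_1y\ge\frac12$, and the sum is at most
\[
q_1^3e^{-q_1y}\sum_{r\ge0}8^re^{-(2^r-1)/2}\lesssim q_1^3e^{-q_1y}.
\]
In this case $p_i\ge q_1^2e^{-q_1(y+g)}\gtrsim q_1^2e^{-q_1y}$ by \eqref{eq:g}, so $h_i\lesssim q_1$. In both cases $h_i\lesssim\sqrt{p_i}+q_1$.

\emph{A bound by rank.} Let $J$ consist of $j$ arms with the largest utilities, and let $i$ have the smallest utility in $J$. Consider $k<d$ with $w:=q_k\sqrt j\ge24$. By \eqref{eq:upperF} with $\lambda=\ln(2w)/q_k$,
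\[
q_kF_{k+1}(\zero_J)\le\ln(2w)+w^2\sum_{r\ge1}2^r(2w)^{-2^r}\le\ln(2w)+1 .
\]
The two parts of Lemma \ref{lem:tied} now give $\rho_{k,i}\le2ew/w^2\le\frac14$. Let $k_0$ be the first index with $q_{k_0}\sqrt j\ge24$, or $k_0=d$ if there is none. Since $q_1\sqrt j\le1$, we have $q_{k_0}\le48/\sqrt j$. Moreover $\P(K\ge k_0+r\,|\,I=i)\le4^{-r}$. Therefore
\[
h_i\le q_{k_0}\sum_{r\ge0}2^r4^{-r}\le96/\sqrt j .
\]

\emph{Arms with $g_i<2g$.} Let there be $N$ of them. They occupy the first $N$ ranks, so their values $h_i$ add up to at most $192\sqrt N$. By \eqref{eq:g} and \eqref{eq:inverse},
\[
\sqrt N\le g+N/g\lesssim\sum_i1/g_i\lesssim\sum_i\sqrt{p_i}+nq_1 .
\]
This proves the first claim. If $\sum_i\sqrt{p_i}\le2$, the same estimate shows $g\lesssim1$. Each of these $N$ arms then has $h_i\le1\lesssim1/g_i$, and \eqref{eq:inverse} gives the second claim.
\end{proof}

By symmetry, all $\kappa_i$ of a chain have a common value $\kappa$. We put
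\[
H(u)=E(u)-\kappa-\la u,\nabla E(u)\ra .
\]

\begin{lem}\label{lem:entropy}
For every arm $i^*$, the dyadic chain satisfies $H(u)\lesssim\sum_{i\ne i^*}\sqrt{p_i(u)}$.
\end{lem}
\begin{proof}
The errors in \eqref{eq:rum} have identical marginals, and we subtract their common mean. The expected maximum is then $E(u)-\kappa$, as one sees by letting all but one component of $u$ tend to $-\infty$.

Fix $i\ne i^*$ and $y>0$. Give $i^*$ the utility $0$ and $i$ the utility $-y$, and let the other utilities tend to $-\infty$. Then \eqref{eq:sandwich} and \eqref{eq:dyadic} show that $\P(\epsilon^{(i)}-\epsilon^{(i^*)}>y)\lesssim y^{-2}$. If $I$ denotes the maximizer in \eqref{eq:rum} at $u$, we conclude
\[
H(u)=\E\big[\epsilon^{(I)}-\epsilon^{(i^*)}\big]\lesssim\sum_{i\ne i^*}\int_0^\infty\min\{p_i(u),y^{-2}\}\,dy=2\sum_{i\ne i^*}\sqrt{p_i(u)}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:bobw}
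Algorithm \ref{algo} with the dyadic chain and $\eta_t=\sqrt t$ has $R_T\lesssim\sqrt{nT}$ in every environment. Suppose that, for some arm $i^*$, gaps $\Delta_i\in(0,1]$ and $C\ge0$,
\begin{equation}\label{eq:self}
R_T\ge\sum_{t=1}^T\sum_{i\ne i^*}\Delta_i\,\E x_t^{(i)}-C .
\end{equation}
Then the same algorithm has
\[
R_T\lesssim W+\sqrt{CW},\qquad W=\sum_{i\ne i^*}\frac{1+\ln T}{\Delta_i}.
\]
In particular, $R_T\lesssim W$ for i.i.d.\ rewards with a unique best arm and mean gaps $\Delta_i$.
\end{thm}
\begin{proof}
Fix any arm $i^*$ and put $\Sigma_t=\sum_{i\ne i^*}(x_t^{(i)})^{1/2}$. The potential $\Phi_t(U)=\eta_t(E(U/\eta_t)-\kappa)$ is at least $\max_iU^{(i)}$. The function $\eta\mapsto\eta(E(U/\eta)-\kappa)$ is convex with derivative $H(U/\eta)$. With $\eta_0=0$ and $\Phi_0(\zero)=0$, Lemma \ref{lem:entropy} thus gives
\[
\Phi_t(\hat U_{t-1})-\Phi_{t-1}(\hat U_{t-1})\le(\eta_t-\eta_{t-1})H(z_t)\lesssim\Sigma_t/\sqrt t .
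\]
Moreover, $\Phi_t(\hat U_t)-\Phi_t(\hat U_{t-1})=u_t^{(i_t)}+B_t$, where $B_t$ obeys \eqref{eq:b} with $\eta=\eta_t$. We claim that
\begin{equation}\label{eq:B}
\E_tB_t\lesssim(\Sigma_t+nq_1)/\sqrt t .
\end{equation}
If $\Sigma_t\ge\frac12$, then $\sum_i(x_t^{(i)})^{1/2}\le3\Sigma_t$, and the first part of Lemma \ref{lem:stab} proves \eqref{eq:B}. If $\Sigma_t<\frac12$, its second part covers the terms $b_{t,j}$ with $j\ne i^*$. For the remaining term put $f(r)=1-p_{i^*}(z_t-re_{i^*})$. We have $f(0)\le\Sigma_t^2\le\frac14$, and so $\lambda_{i^*}\le4/(3\eta_t)\le\frac43$. Lemma \ref{lem:basic}(c) gives $f'\le f$. Hence
\[
\partial_{i^*i^*}E(z_t-re_{i^*})=f'(r)\le e^{4/3}\Sigma_t^2\qquad\text{for }0\le r\le\lambda_{i^*}.
\]
The integral in \eqref{eq:b} now gives $b_{t,i^*}\lesssim\Sigma_t/\sqrt t$, which completes the proof of \eqref{eq:B}.

We sum the increments of the potential, take expectations and use $nq_1\le1/\sqrt T$:
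\[
R_T\lesssim1+\sum_{t=1}^T\frac{\E\Sigma_t}{\sqrt t}.
\]
The first assertion follows from $\Sigma_t\le\sqrt n$. Under \eqref{eq:self}, the Cauchy--Schwarz inequality bounds the last sum by $\sqrt{W(R_T+C)}$. Since $W\ge1$, solving for $R_T$ gives the second assertion. For i.i.d.\ rewards, \eqref{eq:self} holds with $C=0$.
\end{proof}

Theorem \ref{thm:bobw} covers the Bernoulli environments simulated by \citet{mm23}, once the learner subtracts one from each observed reward. The algorithm needs neither the gaps nor $C$, and the horizon enters only through the number of nests.

\end{document}
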